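# RELAXATION OF THE RETRIEVAL STATES OF THE HOPFIELD MODEL DOWN TO THE DE ALMEIDA–THOULESS SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Hopfield model with $\alpha N$ binary patterns, $\alpha$ small, at low temperature and conditioned on a neighbourhood of one pattern. We determine, up to a numerical factor $K$, the temperature at which this state loses its spectral gap. It is $T_*=\sqrt\alpha\,e^{-1/(2\alpha)}$, the order of the de Almeida–Thouless temperature predicted by Amit, Gutfreund and Sompolinsky. Above $KT_*$ the Glauber dynamics has gap at least $1/2$ and mixes in $O(N\ln N)$ updates from every starting point. Below $T_*/K$ the gap is at most $N^{-1+o(1)}$. The same dichotomy holds for the lowest eigenvalue of the Witten Laplacian, which Bovier and Gayrard could bound only in the region $T\ge C\alpha$ of local convexity. We also show that all local minima of the energy near a pattern lie within $Ce^{-1/\alpha}N$ spin flips of the deepest one.

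## 1. Introduction

A pure phase of a disordered mean field model is expected to lose its stability on the de Almeida–Thouless line. On one side of this line fluctuations are small and equilibrium is reached quickly. On the other side replica symmetry is broken and relaxation times diverge with the volume. The Hopfield model [Ho] with $\alpha N$ patterns is an extreme case. According to Amit, Gutfreund and Sompolinsky [AGS], the states that retrieve the patterns remain stable down to the very low temperature
$$T_R(\alpha)\sim\sqrt{\tfrac{8\alpha}{9\pi}}\;e^{-1/(2\alpha)},\qquad \alpha\downarrow0. \tag{1.1}$$

Talagrand [T1,T2] justified the replica symmetric equations in a region which, for large inverse temperature $\beta$, has the form $\alpha\le c/\ln\beta$ with a small constant $c$. The free energy has recently been shown to converge at all temperatures [BD,A+]. A variational formula for it is given in [A+], where (1.1) is recorded as a conjecture.

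Bovier and Gayrard [BG1,BG2] found a structural reason for replica symmetry. The Hubbard–Stratonovich functional is convex near a pattern, so the Brascamp–Lieb inequality bounds the variance of every observable. From this they computed the metastate. But convexity ends at temperatures of order $\alpha$, far above (1.1). In Section 4 of [BG2] they observe that the relevant quantity is the lowest eigenvalue of the Witten Laplacian $\nabla\nabla^*$, and that they see no way to estimate it except through the Hessian. Our purpose is to find out how far this eigenvalue, and with it the gap of the spin dynamics, stays away from zero.

Dimension free spectral gaps are known for disordered models at high temperature; see [EKZ], [FI] for the Hopfield model, and [O] for the whole high temperature phase of the Sherrington–Kirkpatrick model. The closest low temperature results are those of Bandeira, El Alaoui and Rödder [BER] on strong external fields and of Paliy and Sohn [PS] on mixing within a phase (see also [GS]). Both rest on bounds for *all* principal submatrices of the interaction of a given size. In a retrieval state, a submatrix of the size of the set of wrong spins has norm $e^{-(1+o(1))/(4\alpha)}$. A condition of this kind therefore stops near $\sqrt{T_R}$.

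We now fix the notation. The $\xi_i^\nu$, $i\le N$, $\nu\le M$, are independent symmetric signs, and $M/N\to\alpha>0$. We write $\xi^\nu\in\mathbb R^N$ for the patterns and $\xi_i\in\mathbb R^M$ for the vectors attached to the sites. For $u\in\mathbb R^N$ put $m(u)=\frac1N\sum_iu_i\xi_i$. Let $J_{ij}=\frac1N(\xi_i,\xi_j)$ for $i\neq j$, and $J_{ii}=0$. The Hamiltonian and the local fields of $\sigma\in\{-1,1\}^N$ are
$$H(\sigma)=-\tfrac N2\|m(\sigma)\|^2=-\tfrac12(\sigma,J\sigma)-\tfrac M2,\qquad h_i(\sigma)=(J\sigma)_i. \tag{1.2}$$
Choose one of the $2M$ configurations $\pm\xi^\nu$, let $d(\sigma)$ be the Hamming distance to it, and put $D=\{\sigma:d(\sigma)\le\rho N\}$. The corresponding *retrieval state* $\mu$ at temperature $T=1/\beta$ is the probability measure on $D$ proportional to $e^{-\beta H}$.

In the Glauber dynamics each spin is resampled at rate one. Thus $\sigma$ jumps to the configuration $\sigma^i$, with spin $i$ reversed, at rate
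$$r_i(\sigma)=\big(1+e^{2\beta\sigma_ih_i(\sigma)}\big)^{-1}. \tag{1.3}$$
Suppressing the jumps that leave $D$ gives a chain that is reversible for $\mu$. We denote its generator by $L$, its semigroup by $P_t$ and its spectral gap by $\lambda_N$.

The Hubbard–Stratonovich transform $\widetilde{\mathcal Q}$ of $\mu$ is the law of $Z=m(\sigma)+(\beta N)^{-1/2}g$, where $\sigma$ has law $\mu$ and $g$ is an independent standard gaussian vector. Let $\Lambda_N$ be the largest number such that
$$\Lambda_N\operatorname{Var}_{\widetilde{\mathcal Q}}(f)\le\frac1N\int\|\nabla f\|^2\,d\widetilde{\mathcal Q} \tag{1.4}$$
for all smooth $f$. Then $N\Lambda_N$ is the bottom of the spectrum of $\nabla\nabla^*$ on gradient fields. Finally, set
$$T_*=\sqrt\alpha\,e^{-1/(2\alpha)}.$$

There are numerical constants $\rho,\alpha_0,T_0,K,c,C>0$ such that the following three theorems hold for all $0<\alpha\le\alpha_0$.

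**Theorem 1.1:** *Let $KT_*\le T\le T_0$. Almost surely, for all large $N$, each of the $2M$ retrieval states satisfies*
$$\max_{\sigma\in D}\|P_t(\sigma,\cdot)-\mu\|_{TV}\le N^2e^{-t/2}\qquad\text{for all }t\ge0. \tag{1.5}$$
*Moreover $\lambda_N\ge\frac12$ and $\Lambda_N\ge c\,e^{-5\alpha\beta}$.*

A unit of time corresponds to $N$ updates, so the chain mixes in $O(N\ln N)$ updates. The lower limit on $T$ is optimal up to the value of $K$:

**Theorem 1.2:** *Let $0<T\le T_*/K$ and fix a retrieval state. For every $a>0$, with probability tending to one, $\lambda_N\le N^{-1+a}$ and $\Lambda_N\le N^{-1+a}$.*

The third result confines the slow part of the relaxation to a very small region.

**Theorem 1.3:** *Almost surely, for all large $N$, the following holds for each of the $2M$ sets $D$. If $\tau$ minimizes $H$ on $D$, then every local minimum $\sigma$ of $H$ on $D$ satisfies*
$$\#\{i:\sigma_i\ne\tau_i\}\le Ce^{-1/\alpha}N,\qquad H(\sigma)-H(\tau)\le C\sqrt\alpha\,e^{-3/(2\alpha)}N. \tag{1.6}$$
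*For $0<T\le KT_*$ there are $t_0,c'>0$, independent of $N$, such that the dynamics started anywhere in $D$ satisfies (1.6) at any given time $t\ge t_0$ with probability at least $1-e^{-c'N}$.*

**Remark:** The restriction to $D$ only serves to give the chain a stationary measure. We will see that the free dynamics, started within distance $\rho N/2$ of a pattern, agrees with the restricted one for an exponentially long time. So in the range of Theorem 1.1 a corrupted pattern relaxes to the retrieval state, in total variation, in time $O(\ln N)$.

**Remark:** We do not obtain the constant $\sqrt{8/9\pi}$ of (1.1). We also do not decide whether the relaxation time below the threshold is exponentially large.

The scale $T_*$ comes from a stability argument familiar in spin glass theory [PP]. The local fields, measured along the pattern, are roughly gaussian with mean one and variance $\alpha$. About $p\delta N$ of them are therefore smaller than $\delta$ in modulus, where
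$$p=\alpha^{-1/2}e^{-1/(2\alpha)}=T_*/\alpha.$$
If these *soft* sites were chosen independently of $J$, their mutual couplings would have norm about $\sqrt{\alpha p\delta}=\sqrt{T_*\delta}$. This is less than $\delta$ exactly when $\delta>T_*$. There are two difficulties. The soft sites depend on $J$, and a union bound over their positions gives the wrong threshold. Also, a spectral gap can be destroyed by a single trap of exponentially small mass. We deal with both by an induction over $\delta$, in which extensive sets of sites are removed from the ground state.

Section 2 compares the two gaps, and Section 3 collects estimates on the patterns. Section 4 proves a mixing criterion that takes the place of convexity. Section 5 contains the induction and the proofs of Theorems 1.1 and 1.3. Theorem 1.2 is proved in Section 6.

## 2. Two notions of spectral gap

By symmetry it is enough to consider the state attached to $\xi^1$. Multiplying $\sigma_i$ and $\xi_i$ by $\xi_i^1$, we may assume that $\xi^1=\mathbf 1=(1,\dots,1)$, while the other patterns remain independent and uniform. The estimates behind Theorems 1.1 and 1.3 will fail with probability $O(e^{-N^{1/4}})$. The Borel–Cantelli lemma then covers all $2M$ states at once.

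For a set $A$ of sites, $J_A$ is the principal submatrix of $J$, and $u_A$ is the vector equal to $u$ on $A$ and to zero elsewhere. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm.

**General Assumption:** The letters $c,C$ denote positive numerical constants, while $c',C'$ may depend on $\alpha$ and $T$ but not on $N$. All of them may change from line to line. We take $\alpha\le\alpha_0$ and $T\le T_0$, with $\alpha_0,T_0$ as small as the numerical constants require, and then $N$ large.

When $\alpha\beta$ is large, each undecided spin $\sigma_i$ produces a double well of $\widetilde{\mathcal Q}$ in the direction $\xi_i$. This destroys convexity, but the barriers have bounded height. The next lemma shows that they cost only a bounded factor.

**Lemma 2.1:** *If $\|J\|\le C$, then $\Lambda_N^{-1}\le T+Ce^{4\beta M/N}\lambda_N^{-1}$.*

**Proof:** Let $\bar f(\sigma)=E[f(Z)\mid\sigma]$. The gaussian Poincaré inequality and the definition of $\lambda_N$ give
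$$\operatorname{Var}_{\widetilde{\mathcal Q}}(f)\le\frac TN\int\|\nabla f\|^2d\widetilde{\mathcal Q}+\frac1{2\lambda_N}\int\sum_i\big(\bar f(\sigma^i)-\bar f(\sigma)\big)^2d\mu.$$
Reversing $\sigma_i$ shifts $Z$ by $a_i=-2\sigma_i\xi_i/N$. For $0\le s\le1$, the likelihood ratio of the shift by $sa_i$ has second moment at most $e^{\beta N\|a_i\|^2}=e^{4\beta M/N}$. Integrating along the shift and using the Cauchy–Schwarz inequality,
$$\big(\bar f(\sigma^i)-\bar f(\sigma)\big)^2\le e^{4\beta M/N}E\big[(a_i,\nabla f(Z))^2\mid\sigma\big].$$
Finally, $\sum_i(a_i,y)^2\le\frac4N\|J+\frac MN\|\,\|y\|^2$ for every $y$. ♦

**Remark:** In [BG2] the conditioning is on a ball in the space of overlaps, and it is imposed after the gaussian convolution. We condition first, so that $\widetilde{\mathcal Q}$ lives on all of $\mathbb R^M$ and (1.4) has no boundary term.

## 3. Properties of the patterns

Put $\psi(x)=\sqrt{\alpha x}+x$, and let $\mathsf s_r$ denote the $r$-th largest singular value. The case $r=1$ of the first lemma is standard. Larger $r$ is needed only in Section 6.

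**Lemma 3.1:** *Fix $x_0\in(0,1]$ and $r\ge1$. With probability at least $1-e^{-x_0N}$, for all $x\in[x_0,1]$ and all $A$ with $|A|\le xN$,*
$$\mathsf s_r(J_A)\le C\psi\Big(x+\frac xr\ln\frac ex\Big). \tag{3.1}$$

**Proof:** Singular values are not affected by the change of signs made in Section 2, so we may take all patterns random. It suffices to treat the finitely many dyadic values of $x$. There are at most $(e/x)^{xN}$ sets $A$.

The sum of the $r$ largest singular values of $J_A$ is the maximum of $\operatorname{Tr}(X^tJ_AY)$ over $|A|\times r$ matrices of norm at most one. It is at most twice the maximum over a $\frac14$-net of this unit ball, and there is such a net with at most $9^{rxN}$ points. With $B=XY^t$ we have $\|B\|\le1$, $\|B\|_{HS}^2\le r$, and
$$\operatorname{Tr}(X^tJ_AY)=\frac1N\sum_\nu\big[(\xi^\nu,B\xi^\nu)-\operatorname{Tr}B\big].$$
By the Hanson–Wright inequality [RV], a quadratic form $Q$ in independent signs deviates from its mean by more than $u$ with probability at most $2\exp(-c\min(u^2/\|Q\|_{HS}^2,\,u/\|Q\|))$. So the trace exceeds $rt$ with probability at most $2\exp(-crN\min(t^2/\alpha,t))$. For $t$ equal to half the right side of (3.1), with $C$ large, this beats the number of triples $(A,X,Y)$. ♦

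For $w\in\mathbb R^M$, let $w_\perp$ be $w$ with its first coordinate set to zero. We call $w$ *regular* if
$$|w_1-1|\le\alpha,\qquad\big|\|w_\perp\|^2-\alpha\big|\le\alpha^2,\qquad\sum_{\nu\ge2}w_\nu^2\,1_{\{|w_\nu|>N^{-1/4}\}}\le\alpha^3,$$
and at least $M/2$ indices $\nu\ge2$ satisfy $|w_\nu|\ge1/(4\sqrt N)$. We also put
$$\epsilon=e^{-1/(10\alpha)}.$$

**Lemma 3.2:** *For a small numerical $\rho$, the event $\Omega_N$ that the following four statements hold has probability at least $1-e^{-N^{1/4}}$.*

*(i) If $\epsilon\le x\le1$ and $|A|\le xN$, then $\|J_A\|\le C\psi(x\ln(e/x))$. In particular $\|J\|\le C$, and $\|m(u)\|^2\le C\|u\|^2/N$ for all $u$.*

*(ii) $\max_{i,j}|J_{ij}|\le N^{-1/3}$.*

*(iii) Every $w$ with $\|w-m(\mathbf 1)\|\le\alpha^2$ is regular.*

*(iv) Every $\sigma\in D$ satisfies $\#\{i:h_i(\sigma)\le\frac14\}\le\epsilon N+\frac14d(\sigma)$.*

**Proof:** Part (i) follows from Lemma 3.1 and the identity $N\|m(u)\|^2=(u,(J+\frac MN)u)$. Part (ii) is Hoeffding's inequality.

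The variables $\sqrt N\,m_\nu(\mathbf 1)$, $\nu\ge2$, are independent, subgaussian and asymptotically standard normal. Hence, outside an event of probability $e^{-cN^{1/3}}$, three things hold: $|\,\|m(\mathbf 1)_\perp\|^2-\alpha|\le\alpha^3$; all these coordinates of $m(\mathbf 1)$ are at most $N^{-1/3}$ in modulus; and at least $0.6M$ of them exceed $1/(2\sqrt N)$ in modulus. A perturbation of norm $\alpha^2$ moves at most $16\alpha^4N$ coordinates by more than $1/(4\sqrt N)$. The coordinates that it raises above $N^{-1/4}$ have sum of squares at most $4\alpha^4$. This gives (iii).

Part (iv) is an estimate of the type used in [N,KP]. Suppose that $h_i(\mathbf 1)\le\frac12$ on a set $A$ of $k=\lceil\epsilon N\rceil$ sites. By (i) and (iii), $w=m(\mathbf 1_{A^c})$ is regular, and
$$\sum_{i\in A}(\xi_i,w)\le k\big(\tfrac12+\|J_A\|\big)\le0.51\,k.$$
For fixed $A$ the vector $w$ is independent of $(\xi_i)_{i\in A}$. By Hoeffding's inequality, the probability that $w$ is regular and the last inequality holds is at most $e^{-0.11k/\alpha}$. There are at most $(e/\epsilon)^k=e^{k+0.1k/\alpha}$ sets $A$. So, up to an exponentially small probability, at most $\epsilon N$ sites have $h_i(\mathbf 1)\le\frac12$.

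Choose $\rho$ so that (i) gives $\|J_A\|\le\frac1{16}$ for $|A|\le2\rho N$. Let $F$ be the set of minus spins of $\sigma\in D$, so that $h(\sigma)=h(\mathbf 1)-2J\mathbf 1_F$. If $|B|\le|F|$ and $|h_i(\sigma)-h_i(\mathbf 1)|\ge\frac14$ on $B$, then $|B|/16\le4\|J_{B\cup F}\|^2|F|$, whence $|B|\le|F|/4$. So there are at most $|F|/4$ such sites in all. ♦

The next lemma says that conditioning a site to be soft leaves its pattern vector subgaussian. Let $\eta$ have the law of $\xi_i$: thus $\eta_1=1$ and the other coordinates are independent signs.

**Lemma 3.3:** *Fix $0<\delta\le\alpha/2$. For large $N$ and every regular $w$ there is $b\in\mathbb R^M$ with $\|b\|^2\le2/\alpha$ such that*
$$\mathbb E\,e^{(u,\eta)-|(\eta,w)|/\delta}\le Cp\delta\;e^{(u,b)+\|u\|^2}\qquad\text{for all }u\in\mathbb R^M. \tag{3.2}$$
*Moreover, $\mathbb P[|(\eta,w)|\le\delta]\ge cp\delta$.*

**Proof:** Put $X=(\eta,w)$ and $b=e^1-w_\perp/\alpha$, where $e^1$ is the first unit vector. We have $|X|/\delta\ge X/\alpha+|X|/(2\delta)$. So the left side of (3.2) is at most
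$$\mathbb Ee^{(u-w/\alpha,\eta)}\cdot\widetilde{\mathbb E}\,e^{-|X|/(2\delta)},$$
where $\widetilde{\mathbb E}$ refers to the product law tilted by $e^{(u-w/\alpha,\eta)}$. Since $\cosh x\le e^{x^2/2}$, the first factor is at most
$$\exp\Big((u,b)+\tfrac12\|u\|^2-\frac{w_1}\alpha+\frac{\|w_\perp\|^2}{2\alpha^2}\Big)\le C\sqrt\alpha\,p\;e^{(u,b)+\|u\|^2/2}.$$
It remains to bound the second factor by $C\delta\alpha^{-1/2}e^{\|u\|^2/2}$. This is trivial for large $N$ if $\|u\|^2\ge M/10$. Otherwise $\|u-w/\alpha\|^2\le M/4$. Then at least $M/4$ coordinates have $|w_\nu|\ge1/(4\sqrt N)$ and a tilt of modulus at most one. For these, both signs have probability at least $\frac1{10}$.

We use the Kolmogorov–Rogozin inequality [R]. If each of $n$ independent variables gives mass at most $1-q$ to every interval of length $\ell$, then their sum gives mass at most $C\delta/(\ell\sqrt{qn})$ to every interval of length $\delta\ge\ell$. With $\ell=1/(4\sqrt N)$, the tilted law of $X$ thus gives mass at most $C\delta/\sqrt\alpha$ to every interval of length $\delta$. Summing over intervals proves (3.2).

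For the lower bound write $X=w_1+X'+X''$, where $X''$ collects the coordinates $\nu\ge2$ with $|w_\nu|>N^{-1/4}$. Then $|X''|\le\alpha$ with probability at least $\frac12$. By the Berry–Esseen theorem, $X'$ is asymptotically gaussian, uniformly in $w$, with variance within $2\alpha^2$ of $\alpha$. Such a gaussian has density at least $cp$ on $[-1-3\alpha,0]$. ♦

**Corollary 3.4:** *Fix $0<\delta\le\alpha^2$ and $0<\kappa\le1$. For every deterministic regular $w$ and every set $A$ of $k$ sites,*
$$\mathbb E\Big[1_{\{\|J_A\|>\kappa\delta\}}\prod_{i\in A}e^{-|(\xi_i,w)|/\delta}\Big]\le(Cp\delta)^ke^{-c\kappa^2\delta^2N/\alpha}. \tag{3.3}$$

**Proof:** Since $J$ has zero diagonal, $J_A$ is four times the average of its blocks $A_1\times A_2$ over all partitions $A=A_1\cup A_2$. Hence $\|J_A\|>\kappa\delta$ implies
$$(X,Y)>\kappa\delta N/8,\qquad X=\sum_{i\in A_1}x_i\xi_i,\quad Y=\sum_{i\in A_2}y_i\xi_i, \tag{3.4}$$
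for some partition and some $x,y$ in $\frac14$-nets of the unit spheres. There are at most $18^k$ such choices.

Give each $\xi_i$ the measure $(Cp\delta)^{-1}e^{-|(\xi_i,w)|/\delta}d\mathbb P$, with $C$ from (3.2). The Laplace transform of $X$ is then bounded by that of $X^*=\bar xb+\sqrt2g$, where $\bar x=\sum x_i$ and $g$ is a standard gaussian vector. The same holds for $Y$ and an independent $Y^*=\bar yb+\sqrt2g'$. Let $\ell=\kappa\delta/(100\alpha)$, so that $\ell\|b\|^2\le\frac1{50}$. Applying the two bounds in turn, and then the Cauchy–Schwarz inequality,
$$\int e^{\ell(X,Y)}\le Ee^{\ell(X^*,Y^*)}\le e^{\ell\bar x\bar y\|b\|^2+2\ell^2(\bar x^2+\bar y^2)\|b\|^2}(1-16\ell^2)^{-M/4}\le e^{k+5\ell^2\alpha N}.$$
Here we used $\bar x^2+\bar y^2\le k$. The event (3.4) therefore has measure at most $\exp(k-\ell\kappa\delta N(\frac18-\frac1{20}))$, and (3.3) follows. ♦

## 4. A substitute for the Brascamp–Lieb inequality

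As in the methods of Bakry–Émery [BE] and Helffer–Sjöstrand [HS], we study the evolution of gradients. In our setting they need not contract at each instant. We show that they contract after a bounded time, provided the dynamics reaches a set on which the undecided spins interact weakly.

Let $V(\sigma)$ be the diagonal matrix with entries $v_i(\sigma)=\cosh^{-2}(\beta h_i(\sigma))$. We call a set $G$ of configurations *weakly coupled* if, for all $\sigma,\sigma'\in G$ and all $j$,
$$\beta\|V(\sigma)^{1/2}JV(\sigma')^{1/2}\|\le\tfrac1{20},\qquad\beta^2\sum_iJ_{ij}^2v_i(\sigma)\le\tfrac1{400}. \tag{4.1}$$
Put $D'=\{\sigma:d(\sigma)\le\rho N/2\}$.

**Theorem 4.1:** *Assume that $\Omega_N$ holds and that $G\subset D'$ is weakly coupled. Assume that there are $t_0,c'>0$, independent of $N$, such that for every $t$ each of the following has probability at least $1-(1+t)e^{-c'N}$:*

*(a) started at any given point of $D$, the dynamics is in $G$ throughout $[t_0,t]$;*

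*(b) started at any given point of $D'$, it satisfies $d\le\frac34\rho N$ throughout $[0,t]$.*

*Then, for large $N$, (1.5) holds and $\lambda_N\ge\frac12$.*

**Proof:** Let $\bar L$ and $\bar P_t$ be the generator and semigroup of the free dynamics $\sigma(t)$ on $\{-1,1\}^N$, and let $\mathbf P,\mathbf E$ refer to its law. By (b), from a point of $D'$ it can be coupled to agree with the restricted dynamics up to time $t$, except with probability $(1+t)e^{-c'N}$.

*Step 1: a representation of the gradient.* Put $\nabla_jf(\sigma)=\frac12\sigma_j(f(\sigma)-f(\sigma^j))$, which does not depend on $\sigma_j$. With $\theta_i=\tanh\beta h_i$ we have $\bar Lf=\sum_i(\theta_i-\sigma_i)\nabla_if$. Define matrices $B(\sigma)$ and $q(\sigma)$ with zero diagonal by
$$\nabla_j\theta_i=v_iB_{ij},\qquad r_i(\sigma^j)=r_i(\sigma)(1+q_{ij})\qquad(i\ne j).$$
The product rule $\nabla_j(ab)=b\,\nabla_ja+a(\sigma^j)\nabla_jb$ gives
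$$\nabla_j\bar Lf=\sum_ir_i(1+q_{ij})\big(\nabla_jf(\sigma^i)-\nabla_jf(\sigma)\big)-\nabla_jf+\sum_iv_iB_{ij}\nabla_if. \tag{4.2}$$

Given a unit vector $x$, define $y(t)\in\mathbb R^N$ as follows. We set $y(0)=x$. When spin $i$ flips, each $y_j$ is multiplied by $1+q_{ij}$, evaluated just before the flip. Between flips,
$$\dot y_j=-\Big(1+\sum_ir_iq_{ij}\Big)y_j+(VBy)_j. \tag{4.3}$$
By (4.2), the process $s\mapsto(y(s),\nabla\bar P_{t-s}f(\sigma(s)))$ has zero drift. It grows at most exponentially in the number of flips, so it is a martingale. Hence
$$(x,\nabla\bar P_tf(\sigma(0)))=\mathbf E\,\big(y(t),\nabla f(\sigma(t))\big). \tag{4.4}$$

*Step 2: bounds on the coefficients.* Taylor's formula, the inequality $|\tanh''|\le2\cosh^{-2}$ and Lemma 3.2(ii) give $|B_{ij}-\beta J_{ij}|\le3\beta^2J_{ij}^2$. Also $|r_iq_{ij}|=v_i|B_{ij}|$ and $v_i=4r_i(1-r_i)\le4r_i$. Therefore
$$\omega_j:=\sum_ir_iq_{ij}^2\le8\beta^2\sum_iJ_{ij}^2v_i.$$
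In particular, $\|B\|$ and all $\omega_j$ are at most $C'$ on the whole cube. For vectors $a,b$, the Cauchy–Schwarz inequality gives
$$\sum_{i,j}\sqrt{v_i(\sigma)v_j(\sigma')}\,J_{ij}^2|a_ib_j|\le\Big(\sum_{i,j}a_i^2J_{ij}^2v_j(\sigma')\Big)^{1/2}\Big(\sum_{i,j}b_j^2J_{ij}^2v_i(\sigma)\Big)^{1/2}.$$
So (4.1) implies, for $\sigma,\sigma'\in G$,
$$\|V(\sigma)^{1/2}B(\sigma)V(\sigma')^{1/2}\|\le\tfrac1{10},\qquad\omega_j(\sigma)\le\tfrac1{50}. \tag{4.5}$$

*Step 3: decay of $y$.* The drift of $\|y\|^2$ is $-2\|y\|^2+2(y,VBy)+\sum_j\omega_jy_j^2$. Thus $\mathbf E\|y(t)\|^2\le e^{C't}$ from any starting point.

Let $\zeta$ be the first time $t\ge t_0$ at which $\sigma(t)\notin G$. Let $\Pi(s,t)$ be the diagonal propagator of the evolution of $y$ with the term $VBy$ omitted. The same drift computation shows that $\Pi_{jj}(s,t)^2\exp\int_s^t(2-\omega_j)$ is a martingale in $t$. Hence, for $t_0\le s\le t$,
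$$\mathbf E\big[\Pi_{jj}(s,t)^21_{\{t<\zeta\}}\,\big|\,\mathcal F_s\big]\le e^{-1.98(t-s)}1_{\{s<\zeta\}}, \tag{4.6}$$
where $\mathcal F_s$ is the history up to time $s$. Write $V_s=V(\sigma(s))$, $B_s=B(\sigma(s))$ and $z(s)=V_s^{1/2}B_sy(s)$. Since diagonal matrices commute, variation of constants gives
$$y(t)=\Pi(t_0,t)y(t_0)+\int_{t_0}^tV_s^{1/2}\,\Pi(s,t)z(s)\,ds. \tag{4.7}$$
Multiply (4.7) by $V_t^{1/2}B_t$ and put $\phi(t)=\mathbf E[\|z(t)\|^2;t<\zeta]^{1/2}$. Then (4.5), (4.6) and Minkowski's inequality yield
$$\phi(t)\le C'e^{-0.99t}+\tfrac1{10}\int_{t_0}^te^{-0.99(t-s)}\phi(s)\,ds.$$
By Gronwall's lemma, $\phi(t)\le C'e^{-0.89t}$. Inserting this in (4.7),
$$\mathbf E[\|y(t)\|^2;t<\zeta]^{1/2}\le C'e^{-0.89t}\qquad(t\ge t_0). \tag{4.8}$$

*Step 4: iteration.* Let $|f|\le1$ and $\Gamma(t)=\max_{D'}\|\nabla\bar P_tf\|$. On the whole cube, $\|\nabla\bar P_tf\|\le\sqrt N$. Fix $t_1\ge t_0$, independent of $N$, at which the right side of (4.8) is at most $e^{-2t_1/3}$. Apply (4.4) at time $t_1$ to the function $\bar P_tf$. On $\{t_1<\zeta\}$ we have $\sigma(t_1)\in D'$. For starting points in $D'$, (a) and (b) give $\mathbf P[\zeta\le t_1]\le e^{-c'N}$, and on that event we use the Cauchy–Schwarz inequality. The result is
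$$\Gamma(t+t_1)\le e^{-2t_1/3}\Gamma(t)+e^{-c'N}.$$
Hence $\Gamma(t)\le C'\sqrt Ne^{-2t/3}+C'e^{-c'N}$.

Any two points of $D'$ are joined within $D'$ by at most $N$ flips, and each flip changes $\bar P_tf$ by at most $2\Gamma(t)$. We use (a) to enter $D'$ and (b) to pass to the free dynamics, and find
$$\bar d(t):=\max_{\sigma,\sigma'\in D}\|P_t(\sigma,\cdot)-P_t(\sigma',\cdot)\|_{TV}\le C'N^{3/2}e^{-2t/3}+(1+t)e^{-c'N}.$$
With this $c'$ put $t_N=c'N$. Then $\bar d(t)\le N^2e^{-2t/3}$ for $t\le t_N$, and in particular $\bar d(t_N)\le e^{-t_N/2}$. Since $\bar d$ is submultiplicative, $\bar d(t)\le N^2e^{-t/2}$ for all $t$, which gives (1.5). Testing on an eigenfunction shows that $e^{-\lambda_Nt}\le\bar d(t)$. Letting $t\uparrow\infty$ gives $\lambda_N\ge\frac12$. ♦

## 5. The convergence of the dynamics

We now construct the set $G$. Throughout this section we work on $\Omega_N$.

**The ground state.** We have $H(\sigma^i)-H(\sigma)=2\sigma_ih_i(\sigma)$. At a local minimum of $H$ on $D$, every minus spin therefore has $h_i\le0$, and Lemma 3.2(iv) gives $d\le\frac43\epsilon N$. So local minima are interior points of $D$, and they satisfy $\sigma_ih_i(\sigma)\ge0$ for all $i$.

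Let $\tau$ minimize $H$ on $D$. We measure sets of sites by their *weight*
$$W(A)=\sum_{i\in A}|h_i(\tau)|=(\tau_A,J\tau).$$
By Lemma 3.2(iv) and (i),
$$|A|\le2\epsilon N+4W(A),\qquad W(A)\le C\sqrt{N|A|}. \tag{5.1}$$

Let $\kappa\le\frac1{80}$ be a numerical constant, to be fixed in Lemma 5.4. The constants $\gamma\le1$ and $K$ will depend only on $\kappa$, and $\alpha_0$ is chosen last. A *scale* is a number $\delta=2^lKT_*\le\alpha$ with $l=0,1,\dots$. For each scale put
$$n_\delta=\lceil\gamma\delta^2N/\alpha\rceil,\qquad E_\delta=\delta n_\delta.$$
Then $n_{2\delta}\le4n_\delta$ and $7E_\delta\le E_{2\delta}\le8E_\delta$.

We will use the following count twice. Let $\delta\le\alpha^2$ be a scale, and let $a_1,\dots,a_N\ge0$ satisfy $\#\{i:a_i\le\delta'\}\le4n_{\delta'}$ for all scales $\delta'\in[\delta,\alpha/2]$. Then
$$\sum_ie^{-a_i/\delta}\le4n_\delta+\sum_{l\ge0}4^{l+2}e^{-2^l}n_\delta+Ne^{-\alpha/(4\delta)}\le25\,n_\delta. \tag{5.2}$$
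For the last term we used $\alpha/\delta\ge\delta^{-1/2}$.

The central estimate of the paper is the following. It does not involve the temperature.

**Proposition 5.1:** *For suitable $\gamma$ and all large enough $K$, the following holds on $\Omega_N$ outside an event of probability $e^{-c'N}$. For every minimizer $\tau$, every scale $\delta$ and every set $A$,*
$$W(A)\le E_\delta\quad\Longrightarrow\quad|A|<n_\delta\ \text{ and }\ \|J_A\|\le\kappa\delta. \tag{$\mathrm P_\delta$}$$

**Proof:** *Large scales.* Let $\delta\ge\alpha^3$ and $W(A)\le E_\delta$. By (5.1), $|A|\le5\delta n_\delta<n_\delta$. Lemma 3.2(i) with $x=6\delta^3/\alpha$ gives $\|J_A\|\le C\delta\sqrt{\alpha\ln(1/\alpha)}\le\kappa\delta$.

*A first moment.* Let $\delta<\alpha^3$ be a scale, and write $n=n_\delta$, $E=E_\delta$. For a set $A$, consider the configurations $s\in\{-1,1\}^{A^c}$ with at most $2\epsilon N$ minus spins, extended by zero on $A$. Let $\mu_A$ be the probability measure on them proportional to $e^{(s,Js)/(2\delta)}$. This is the Gibbs measure at the auxiliary temperature $\delta$ with the sites of $A$ removed. Define
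$$X_\delta=\sum_A\ \sum_{s:\,m(s)\text{ regular}}\mu_A(s)\big(1_{\{|A|=n\}}+1_{\{\|J_A\|>\kappa\delta\}}\big)\prod_{i\in A}e^{-|(\xi_i,m(s))|/\delta}.$$
Both $\mu_A$ and $m(s)$ are independent of $(\xi_i)_{i\in A}$. So (3.2) with $u=0$ and (3.3) give
$$\mathbb EX_\delta\le\binom Nn(Cp\delta)^n+(1+Cp\delta)^Ne^{-c\kappa^2\delta^2N/\alpha}.$$
The condition $\delta\ge KT_*=K\alpha p$ implies $p\delta N\le n/(\gamma K)$. Hence
$$\mathbb EX_\delta\le\Big(\frac C{\gamma K}\Big)^n+\exp\Big(\frac{Cn}{\gamma K}-\frac{c\kappa^2n}\gamma\Big)\le2e^{-29n},$$
if we take first $\gamma$ small and then $K$ large. The number of scales does not depend on $N$. Outside an event of probability $e^{-c'N}$ we therefore have
$$X_\delta<e^{-28n_\delta}\qquad\text{for all scales }\delta<\alpha^3. \tag{5.3}$$

*Induction.* Assume (5.3). Let $\delta<\alpha^3$, and suppose that $(\mathrm P_{\delta'})$ holds for all scales $\delta'\ge2\delta$ but that $(\mathrm P_\delta)$ fails. Passing to a subset if necessary, we find $A$ with $W(A)\le E$ and either $|A|=n$ or $\|J_A\|>\kappa\delta$. We show that the single term of $X_\delta$ with this $A$ and $s^*=\tau_{A^c}$ violates (5.3).

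By $(\mathrm P_{2\delta})$, $|A|\le4n\le5\alpha^5N$ and $\|J_A\|\le2\kappa\delta$. Lemma 3.2(i) and (iii) show that $m(s^*)$ is regular. For $i\in A$ we have $(\xi_i,m(s^*))=h_i(\tau)-(J\tau_A)_i$. Thus
$$\sum_{i\in A}|(\xi_i,m(s^*))|\le W(A)+|A|\,\|J_A\|\le2E,$$
and the product in $X_\delta$ is at least $e^{-2n}$.

It remains to bound $\mu_A(s^*)$ from below. Let $s$ be another admissible configuration, differing from $s^*$ on $F\subset A^c$. Then $|F|\le4\epsilon N$ and
$$\tfrac12(s^*,Js^*)-\tfrac12(s,Js)=2W(F)-2(\tau_F,J\tau_{A\cup F}). \tag{5.4}$$
Let $\delta'$ be the smallest scale with $\delta'\ge2\delta$ and $W(A\cup F)\le E_{\delta'}$. It exists by (5.1), and it satisfies $E_{\delta'}\le8(W(F)+E)$. By $(\mathrm P_{\delta'})$,
$$|(\tau_F,J\tau_{A\cup F})|\le|A\cup F|\,\|J_{A\cup F}\|\le\kappa E_{\delta'}\le8\kappa(W(F)+E).$$
So (5.4) is at least $W(F)-E$. Summing over $F$,
$$\mu_A(s^*)^{-1}\le e^n\prod_i\big(1+e^{-|h_i(\tau)|/\delta}\big).$$
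For every scale $\delta'\in[\delta,\alpha/2]$, property $(\mathrm P_{2\delta'})$ shows that fewer than $n_{2\delta'}\le4n_{\delta'}$ sites have $|h_i(\tau)|\le2\delta'$. Hence (5.2) applies, and $\mu_A(s^*)\ge e^{-26n}$. This gives $X_\delta\ge e^{-28n}$, a contradiction. ♦

**Other configurations.** From now on we assume the conclusion of Proposition 5.1. The rest of the section involves no further estimates on the patterns.

Let $\Delta(\sigma)=H(\sigma)-H(\tau)$. For $\sigma$ with $d(\sigma)\le6\epsilon N$, let $F=\{i:\sigma_i\ne\tau_i\}$, and let $\delta(\sigma)$ be the smallest scale with $W(F)\le E_\delta$. By (5.1), $\delta(\sigma)\le2\alpha^3$. Put
$$A_\delta(\sigma)=\{i:|h_i(\sigma)|\le\delta\}.$$

**Lemma 5.2:** *Let $d(\sigma)\le6\epsilon N$.*

*(i) For every scale $\delta\in[\delta(\sigma),\alpha/2]$ we have $W(A_\delta(\sigma))\le5E_\delta$ and $|A_\delta(\sigma)|\le4n_\delta$.*

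*(ii) For $\delta=\delta(\sigma)$ we have $|F|<n_\delta$ and $\Delta(\sigma)\le3E_\delta$. If this $\delta$ is not the smallest scale, then also*
$$\Delta(\sigma)\ge\tfrac15E_\delta,\qquad\sum_i\big(\sigma_ih_i(\sigma)\big)_-\ge\tfrac1{10}E_\delta. \tag{5.5}$$

**Proof:** We have $h(\sigma)=h(\tau)-2J\tau_F$. By (5.1), a single site has weight at most $C\sqrt N=o(E_\delta)$. If the first claim in (i) failed, there would thus be $A\subset A_\delta(\sigma)$ with $5E_\delta<W(A)\le6E_\delta$. Then $W(A\cup F)\le E_{2\delta}$, and $(\mathrm P_{2\delta})$ gives
$$W(A)\le\delta|A|+2|A\cup F|\,\|J_{A\cup F}\|\le(4+16\kappa)E_\delta,$$
a contradiction. The second claim follows from the first and $(\mathrm P_{2\delta})$.

For (ii) let $Q=(\tau_F,J\tau_F)$. By $(\mathrm P_\delta)$, $|F|<n_\delta$ and $|Q|\le\kappa E_\delta$. Moreover
$$\Delta(\sigma)=2W(F)-2Q,\qquad-\sum_{i\in F}\sigma_ih_i(\sigma)=W(F)-2Q.$$
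If $\delta$ is not the smallest scale, then $W(F)>E_{\delta/2}\ge E_\delta/8$. All claims follow. ♦

**Entering the good set.** The second inequality in (5.5) excludes traps. We convert it into a statement on the dynamics by a Lyapunov argument.

**Lemma 5.3:** *Let $\Phi$ be $d$ or $\Delta$, and let $R\subset D$. Let $\ell\ge0$ and $\ell'\ge\ell+c'N$, and assume that $L\Phi\le-c'N$ on $R\cap\{\Phi>\ell\}$. Then there is $t_0$, independent of $N$, with the following property. From any starting point, the probability that $\Phi$ exceeds $\ell'$ at some time in $[t_0,t]$ before the exit from $R$ is at most $(1+t)e^{-c'N}$. If initially $\Phi\le\ell$, one may take $t_0=0$.*

**Proof:** In both cases $0\le\Phi\le CN$ and $|L\Phi|\le CN$. Also, for $0<\vartheta\le1$,
$$e^{-\vartheta\Phi}Le^{\vartheta\Phi}\le\vartheta L\Phi+C\vartheta^2N.$$
For $d$ this is clear. For $\Delta$ it follows from $e^x-1-x\le\frac12x^2e^{x_+}$, from $r_ie^{2\vartheta(\sigma_ih_i)_+}\le1$, and from $\|h(\sigma)\|^2\le CN$. Taking $\vartheta$ small, we get $Le^{\vartheta\Phi}\le-c'Ne^{\vartheta\Phi}+C'Ne^{\vartheta\ell}$ on $R$.

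For the chain killed on leaving $R$, the mean of $e^{\vartheta\Phi}$ at time $t$ is therefore at most $e^{\vartheta\Phi(\sigma(0))-c'Nt}+C'e^{\vartheta\ell}$. So at any fixed time after $t_0$ this chain is in $\{\Phi>\ell'\}$ with probability at most $C'e^{-\vartheta(\ell'-\ell)}$. A visit to this set lasts longer than $1/N$ with probability at least $1/e$. Integrating over $[t_0,t+1]$ gives the claim. ♦

We first apply this to $d$. Put $\epsilon_1=\epsilon+e^{-\beta/2}$ and $\mathcal N=\{d\le3\epsilon_1N\}$, so that $\mathcal N\subset D'$. The suppressed jumps would only increase $d$. So Lemma 3.2(iv) gives
$$Ld\le\sum_i\big(1+e^{2\beta h_i}\big)^{-1}-d\le\epsilon_1N-\tfrac34d.$$
Take $R=D$ in Lemma 5.3. The levels $\frac12\rho N$ and $\frac34\rho N$ give hypothesis (b) of Theorem 4.1. The levels $2\epsilon_1N$ and $3\epsilon_1N$ give hypothesis (a) for the set $\mathcal N$. Starting the chain from $\mu$, we also find
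$$\mu(\mathcal N^c)\le e^{-c'N}. \tag{5.6}$$
These facts use only $\Omega_N$, and they hold for all $T\le T_0$. If $T>\alpha^3$, we take $G=\mathcal N$.

Now let $T\le\alpha^3$, so that $d\le6\epsilon N$ on $\mathcal N$. Let $\delta_1$ be the smallest scale with $\delta_1\ge500T$, and take
$$G=\mathcal N\cap\{\Delta\le4E_{\delta_1}\}.$$
We have $r_i\ge\frac12$ when $\sigma_ih_i<0$, and $2ae^{-2\beta a}\le Te^{-\beta a}$ for $a\ge0$. Therefore, on $\mathcal N$,
$$L\Delta=2\sum_ir_i\sigma_ih_i\le-\sum_i(\sigma_ih_i)_-+T\sum_ie^{-|h_i|/T}.$$
If $\Delta(\sigma)>3E_{\delta_1}$, then $\delta=\delta(\sigma)>\delta_1$ by Lemma 5.2(ii). In that case Lemma 5.2 and (5.2) yield
$$L\Delta\le-\tfrac1{10}E_\delta+25Tn_\delta\le-\tfrac1{20}E_{\delta_1}.$$
We apply Lemma 5.3 with $R=\mathcal N$ and the levels $3E_{\delta_1}$, $4E_{\delta_1}$, once the chain has settled in $\mathcal N$. This proves hypothesis (a) for $G$, with a larger $t_0$. Since $E_{4\delta_1}\ge49E_{\delta_1}$, (5.5) also shows that
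$$\delta(\sigma)\le2\delta_1\qquad\text{for all }\sigma\in G. \tag{5.7}$$

**Lemma 5.4:** *For a small numerical $\kappa$ and $KT_*\le T\le T_0$, the set $G$ is weakly coupled.*

**Proof:** Fix $\sigma,\sigma'\in G$ and a site $j$. Let $\hat V$ be diagonal with entries $\hat v_i=\max(v_i(\sigma),v_i(\sigma'),1_{\{i=j\}})$. Both conditions in (4.1) follow from $\beta\|\hat V^{1/2}J\hat V^{1/2}\|\le\frac1{20}$, the second by looking at the $j$-th column.

Let $T>\alpha^3$. Let $S$ consist of $j$ and the sites where $h_i(\sigma)\le\frac14$ or $h_i(\sigma')\le\frac14$. By Lemma 3.2(iv), $|S|\le4\epsilon_1N$. Outside $S$ we have $\hat v_i^{1/2}\le2e^{-\beta/4}$. Hence
$$\beta\|\hat V^{1/2}J\hat V^{1/2}\|\le C\beta\big(\epsilon_1^{1/3}+e^{-\beta/4}\big)\le C\alpha^{-3}\epsilon^{1/3}+C\beta e^{-\beta/6},$$
which is small.

Let $KT_*\le T\le\alpha^3$, so that $\delta_1\le1000T$. For the scales $\delta=2^{l+1}\delta_1\le\alpha/4$, $l\ge0$, put $S_l=A_\delta(\sigma)\cup A_\delta(\sigma')\cup\{j\}$. By (5.7) and Lemma 5.2(i), $W(S_l)\le11E_\delta\le E_{4\delta}$. So $(\mathrm P_{4\delta})$ gives
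$$\|J_{S_l}\|\le4\kappa\delta\le8000\,\kappa\,2^lT.$$
Outside $S_l$ we have $\hat v_i^{1/2}\le2e^{-2^l}$. Outside the largest of these sets we have $\hat v_i^{1/2}\le2e^{-\alpha/(8T)}\le T^2$. Splitting the sites into the layers $S_l\setminus S_{l-1}$, with $S_{-1}=\emptyset$, we obtain
$$\beta\|\hat V^{1/2}J\hat V^{1/2}\|\le C\kappa\sum_{k,l\ge0}2^{\max(k,l)}e^{-2^{k-1}-2^{l-1}}+CT\le C(\kappa+T).$$
Here $C$ does not depend on $\kappa$, $\gamma$ or $K$. We fix $\kappa$ so that $C\kappa\le\frac1{40}$. ♦

**Proof of Theorem 1.1:** All hypotheses of Theorem 4.1 have been verified. This gives (1.5) and $\lambda_N\ge\frac12$. The bound on $\Lambda_N$ follows from Lemma 2.1. ♦

**Proof of Theorem 1.3:** At a local minimum the sum in (5.5) vanishes, so $\delta(\sigma)=KT_*$. If $T\le KT_*$ and $\sigma\in G$, then $\delta(\sigma)\le1024KT_*$ by (5.7). In both cases Lemma 5.2(ii) gives (1.6), because $T_*^2/\alpha=e^{-1/\alpha}$. The statement on the dynamics follows from hypothesis (a) and the Markov property at time $t-t_0$. ♦

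## 6. The cavity method and the end of the replica symmetric regime

Let $T\le T_*$. We write $\langle\cdot\rangle$ for the average over independent samples $\sigma^{(k)}$ from $\mu$, and $m^k=m(\sigma^{(k)})$. The concentration property that underlies the replica symmetric solution is measured by
$$\Theta=\Big\langle\,\big|\|m^1-m^2\|^2-\|m^3-m^4\|^2\big|+\|m^1-m^2\|_\infty\Big\rangle.$$

**Proposition 6.1:** *If $K$ is a large enough numerical constant and $T\le T_*/K$, then*
$$\lim_{\varepsilon\downarrow0}\limsup_{N\uparrow\infty}\mathbb P[\Theta\le\varepsilon]=0.$$

When $\Theta$ is small, a cavity computation in the manner of [PST,T1,BG2] determines the interaction energy of the thermal fluctuations. We show that for $T\le T_*/K$ this energy is larger than Lemma 3.1 allows.

**Proof:** *Step 1: removing a site.* Put $\eta=\xi_N$. Let $\langle\cdot\rangle_0$ refer to the Gibbs measure of $s=(\sigma_1,\dots,\sigma_{N-1},0)$ with weight $e^{\beta(s,Js)/2}$, restricted to configurations with at most $\rho N-1$ minus spins. Put $w=m(s)$, so that $h_N=(\eta,w)$ and $\|m(\sigma)-w\|=o(1)$. By (5.6), on $\Omega_N$ the measure $\mu$ is given, up to an exponentially small error in total variation, by
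$$\langle f\rangle=\frac{\sum_{\sigma_N=\pm1}\langle f\,e^{\beta\sigma_N(\eta,w)}\rangle_0}{2\langle\cosh\beta(\eta,w)\rangle_0}. \tag{6.1}$$
Let $\Omega_N^0\supset\Omega_N$ be the event that $\max_s\|m(s)\|\le C$. It does not involve $\eta$. Averaging over $\eta$ on this event shows that $R=\langle\cosh^2\beta(\eta,w)\rangle_0^2$ is tight. For a function $0\le f\le C$ of at most four copies of $s$, (6.1) gives on $\Omega_N$
$$\langle f\rangle\le CR\,\langle f\rangle_0^{1/2}+o(1),\qquad\langle f\rangle_0\le R\,(\langle f\rangle+o(1)). \tag{6.2}$$
By (5.6), (6.2) and Lemma 3.2(i),(iii), the vector $\langle w\rangle_0$ is regular with probability tending to one.

Define $\Theta_0$ like $\Theta$, using $w$ and $\langle\cdot\rangle_0$. Suppose that the proposition fails. Along a subsequence, $(\Theta,\Theta_0,R)$ then converges in law, and the limit of $\Theta$ vanishes with probability $q>0$. By (6.2), the limits of $\Theta$ and $\Theta_0$ vanish on the same event. So if $\varepsilon_N\downarrow0$ slowly enough, the events
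$$\mathcal E=\Omega_N\cap\{\Theta\le\varepsilon_N\},\qquad\mathcal E_0=\Omega_N^0\cap\{\Theta_0\le\varepsilon_N,\ \langle w\rangle_0\text{ regular}\}$$
satisfy $\mathbb P[\mathcal E]\to q$ and $\mathbb P[\mathcal E\triangle\mathcal E_0]\to0$. The event $\mathcal E$ is invariant under permutations of the sites, and $\mathcal E_0$ is independent of $\eta$.

*Step 2: the cavity field is gaussian.* Put $\bar w=w-\langle w\rangle_0$ and $U_0=\langle\|\bar w\|^2\rangle_0$. By Jensen's inequality, each of
$$\big|\|w^1-w^2\|^2-2U_0\big|,\qquad\big|\|\bar w^1\|^2-U_0\big|,\qquad\|\bar w^1\|_\infty$$
has mean at most $\Theta_0$. Hence also $\langle|(\bar w^1,\bar w^2)|\rangle_0\le2\Theta_0$. For fixed $t$ and $\|u\|\le C$ we have $\mathbb E_\eta e^{t(\eta,u)}=e^{t^2\|u\|^2/2}+O(\|u\|_\infty)$. We apply this to $u=\bar w^1$ and $u=\bar w^1+\bar w^2$. For $f=1$ and for $f=\sigma_1$ we find, uniformly on $\mathcal E_0$,
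$$\mathbb E_\eta\Big(\langle fe^{t(\eta,\bar w)}\rangle_0-\langle f\rangle_0\,e^{t^2U_0/2}\Big)^2\to0. \tag{6.3}$$
For $f=1$ the first term is convex in $t$. So the difference of the $t$-derivatives also tends to zero in probability.

Let $\Sigma$ be the covariance matrix of $\sigma$ under $\mu$. Put $U=\langle\|m-\langle m\rangle\|^2\rangle$ and $g=(\eta,\langle w\rangle_0)$. From now on $o(1)$ denotes a term that tends to zero in probability on $\mathcal E$. Applying (6.2) to $f=|\|w^1-w^2\|^2-2U_0|$ gives $U=U_0+o(1)$.

By (6.1) and (6.3), $\langle\sigma_N\rangle=\tanh\beta g+o(1)$. Given $\sigma_N=\pm1$, the conditional mean of $h_N$ is $g\pm\beta U+o(1)$, and that of $\sigma_1$ is $\langle\sigma_1\rangle_0+o(1)$. The covariance of $\sigma_N$ with any variable is $\frac12\Sigma_{NN}$ times the difference of its two conditional means. Therefore
$$\Sigma_{NN}=\cosh^{-2}\beta g+o(1),\qquad\Sigma_{1N}=o(1),\qquad(J\Sigma)_{NN}=\beta U\,\Sigma_{NN}+o(1). \tag{6.4}$$
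These errors are uniformly integrable on $\mathcal E$, since by symmetry $\mathbb E[1_{\mathcal E}\langle h_N^2\rangle]=\frac1N\mathbb E[1_{\mathcal E}\langle\|J\sigma\|^2\rangle]\le C$. We may thus average (6.4) over the sites. Put
$$X=\frac1N\sum_i\Sigma_{ii},\qquad Y=pT+\frac1N\sum_i\Sigma_{ii}^{1/4}.$$
We obtain $\frac1N\|\Sigma\|_{HS}=o(1)$ and $\frac1N\operatorname{Tr}J\Sigma=\beta UX+o(1)$. The identity $U=\frac MNX+\frac1N\operatorname{Tr}J\Sigma$ then shows that $U\ge\alpha X+o(1)$. Hence
$$\tfrac1N\operatorname{Tr}J\Sigma\ge\alpha\beta X^2+o(1). \tag{6.5}$$

On $\mathcal E_0$, Lemma 3.3 applies to $g$. We use its lower bound with $\delta=T$ and (3.2) with $\delta=2T$, $u=0$. Together with (6.4) this gives
$$\mathbb E[1_{\mathcal E}X]\ge c\,q\,pT+o(1),\qquad\mathbb E[1_{\mathcal E}Y]\le C\,q\,pT+o(1).$$
Since $X\le1$, there is a numerical $c_0>0$ such that
$$\liminf_N\ \mathbb P\big[\mathcal E\cap\{X\ge c_0Y\}\big]>0. \tag{6.6}$$

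*Step 3: an upper bound.* Apply Lemma 3.1 with $x_0=pT$ and $r=\lceil\ln(e/x_0)\rceil$. With probability tending to one, the following holds for all $x\ge pT$ and $|A|\le xN$. The matrix $J_A$ is the sum of a matrix of norm at most $C\psi(x)$ and a matrix of Hilbert–Schmidt norm at most $C\sqrt r$.

Let $S_l=\{i:\Sigma_{ii}>16^{-l-1}\}$, so that $|S_l|\le2^{l+1}YN$. At the first $l$ with $2^{l+1}pT\ge1$ we stop, and take for $S_l$ the set of all sites. Put $I_0=S_0$ and $I_l=S_l\setminus S_{l-1}$. The number of these layers does not depend on $N$, and $\operatorname{Tr}\Sigma_{I_l}\le2\cdot8^{-l}YN$.

For $k\le l$, the block $I_k\times I_l$ of $J$ is a submatrix of $J_{S_l}$. The same block of $\Sigma$ has trace norm at most $(\operatorname{Tr}\Sigma_{I_k}\operatorname{Tr}\Sigma_{I_l})^{1/2}$, because $\Sigma\ge0$. Since $\psi(2^{l+1}Y)\le2^{l+1}\psi(Y)$, we get
$$\tfrac1N\operatorname{Tr}J\Sigma\le CY\psi(Y)\sum_{k\le l}2^l\,8^{-(k+l)/2}+\tfrac{C'}N\|\Sigma\|_{HS}\le CY\psi(Y)+o(1). \tag{6.7}$$

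Now combine (6.5), (6.6) and (6.7), and divide by $Y^2\ge(pT)^2$. This yields
$$\frac\alpha T\le C\Big(\sqrt{\frac\alpha{pT}}+1\Big).$$
As $pT\le\alpha$, it follows that $T\ge c\,\alpha p=c\,T_*$. For large $K$ this contradicts $T\le T_*/K$. ♦

**Proof of Theorem 1.2:** We may assume $a<1$. By Lemma 2.1 it is enough to treat $\Lambda_N$. Suppose that $\Omega_N$ holds and that $\Lambda_N>N^{-1+a}$. Then $\widetilde{\mathcal Q}$ has Poincaré constant at most $N^{-a}$. Let $Z^1,Z^2$ be independent samples from it. By tensorization, $\operatorname{Var}\|Z^1-Z^2\|\le2N^{-a}$. Moreover
$$\|Z^1-Z^2\|^2=\|m^1-m^2\|^2+\frac{2M}{\beta N}+O(N^{-1/2})\qquad\text{in }L^1.$$
So the first term of $\Theta$ is at most $C'N^{-a/2}$.

By the theorem of Gromov and Milman [GM], under a measure with Poincaré constant $s^2$ a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $Ce^{-ct/s}$. We apply this to the $M$ coordinates. With Jensen's inequality it gives
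$$\langle\|m^1-m^2\|_\infty\rangle\le E\|Z^1-Z^2\|_\infty\le CN^{-a/2}\ln N.$$
Hence $\Theta\le C'N^{-a/2}\ln N$. By Proposition 6.1, this event has probability tending to zero. ♦
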